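\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ttsto}{p^{\mathrm{TT}}_\epsilon}
\newcommand{\mlsto}{p^{\mathrm{ML}}_\epsilon}

\title{On the Shi--Townsend compressibility bounds:\\ a short proof by merging modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi and Townsend used Zolotarev numbers to bound the cost of storing the solution of a
multidimensional Sylvester equation whose coefficients are normal matrices with separated
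spectra. We give a short, self-contained proof of their tensor-train and Tucker bounds, with the
same hypotheses and constants. Merging the first two modes preserves the equation and the
tensor-train hypotheses, so it is enough to know how to compress one mode. That takes one
division of a polynomial by a linear factor, together with the Pythagorean theorem. No singular
values or truncation theorems are used. As an example, we recover the fact that the finite
difference solution of $-\nabla^2u=1$ on $[-1,1]^3$, with zero Dirichlet conditions and mesh
width $2/n$, is within relative Frobenius distance $0<\epsilon\le1/2$ of a tensor train with
$\mathcal{O}(n(\log n)^2(\log(1/\epsilon))^2)$ degrees of freedom.
\end{abstract}

\section{Introduction}\label{sec:intro}
A tensor $\X\in\C^{n_1\times\cdots\times n_d}$ is usually too large to store entry by entry. One
therefore looks for a tensor $\tilde\X$ in a low rank format such that
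\begin{equation}\label{eq:accuracy}
\|\X-\tilde\X\|_F\le\epsilon\|\X\|_F,
\end{equation}
where $0<\epsilon<1$ and $\|\cdot\|_F$ is the Euclidean norm of the entries. Discretized Poisson
problems and Hilbert tensors lead to this question for solutions of
\begin{equation}\label{eq:sylvester}
\X\times_1A^{(1)}+\cdots+\X\times_dA^{(d)}=\G,\qquad A^{(j)}\in\C^{n_j\times n_j}.
\end{equation}
The main theorem of Shi and Townsend~\cite[sec.~4.2]{ST} concerns normal matrices $A^{(j)}$ with
suitably separated spectra. It says that \eqref{eq:accuracy} is achieved by a tensor train whose
$j$th rank is at most $k_j$ times that of $\G$, as soon as a certain Zolotarev number of degree
$k_j$ is at most $\epsilon/\sqrt d$ for each $j$. A companion theorem~\cite[sec.~4.3]{ST} covers
the Tucker format.

In this paper, we prove both theorems from scratch (see Theorems~\ref{thm:tt}
and~\ref{thm:tucker}). Once the matrices $A^{(j)}$ are diagonalized, there are two steps:
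\begin{itemize}[leftmargin=*]
\item \textbf{Compressing one mode:} Every fiber of $\X$ solves a shifted system $(D-yI)x=g$.
Dividing a polynomial by $z-y$ shows that all the fibers in one mode lie close to the same small
subspace (see Lemma~\ref{lem:mode}). Projecting each mode in turn gives the Tucker bound.
\item \textbf{Merging two modes:} If $(i_1,i_2)$ is read as a single index, then $\X$ satisfies
the hypotheses of the tensor-train theorem with $d-1$ modes. Induction supplies a train with
$d-1$ cores, and compressing mode~$1$ splits its first core in two (see section~\ref{sec:tt}).
\end{itemize}

The proof in~\cite{ST} has four stages. Each unfolding of $\X$ is shown to solve a Sylvester
matrix equation whose coefficients are Kronecker sums. All of its singular values are bounded by
a theorem of Beckermann and Townsend~\cite[Thm.~2.1]{BT}. The bounds are summed in blocks to
reach the Frobenius norm. Finally, the train is supplied by the TT-SVD
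theorem~\cite[Thm.~2.2]{Os11}. The Tucker bound also uses cyclic permutations of the modes and
the higher-order SVD~\cite{DDV}.

The shortest proof that we can assemble from the literature replaces the two middle stages by a
rank bound for $X-r(B)Xr(C)^{-1}$, where $r$ is rational and $BX-XC$ has low rank (see the proof
of~\cite[Thm.~2.1]{BT} and~\cite[sec.~2.4]{Shi}). It replaces the last stage by a theorem of Shi,
Ruth, and Townsend~\cite[Thm.~3.2]{SRT}. This route still needs the Kronecker sum equations, a
two-sided matrix identity proved by a monomial expansion or the ADI recurrence, and a separate
theorem that builds cores from $d-1$ orthonormal bases. In the proof below, the matrix equations
never appear, the identity reduces to the factor theorem, and the induction produces the cores
and the error bound together.

The bounds are not new, and the two elementary facts behind Lemma~\ref{lem:mode} have a history.
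The division is the identity behind separable approximations of $1/(x-y)$, which goes back at
least to Tyrtyshnikov and Oseledets; see~\cite{Os07}, \cite[sec.~2.3.1]{BKW},
and~\cite[(2.1)]{Mo}. It produces a rational Krylov space, of the kind used for shifted systems
in~\cite{DKZ}. Adding squared projection errors is the standard device
of~\cite{DDV,Gr10,Os11}, and our induction, when unrolled, applies its projectors in the same
order as~\cite[Thm.~3.2]{SRT}. Our contribution is the reduction of both theorems to one statement
about the fibers in a single mode. In related work, Grasedyck~\cite{Gr04} obtains rank bounds from
exponential sums, and Shi~\cite[Thm.~4.2]{Shi} proves an energy norm analogue
of~\eqref{eq:tterror} for a Galerkin solver when the coefficients are symmetric and negative
definite. We do not consider solvers here.

\subsection{Tensor notation}
Our conventions are those of~\cite{KB,ST}.
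\begin{description}[leftmargin=*]
\item[Fibers and mode products.] A mode-$j$ fiber is a vector obtained by fixing all indices
except the $j$th. The tensor $\X\times_jA$ is formed by replacing each mode-$j$ fiber $x$ of $\X$
by $Ax$.
\item[Flattenings.] The unfolding $X_j$ is the matrix of entries of $\X$ with row index
$(i_1,\dots,i_j)$ and column index $(i_{j+1},\dots,i_d)$. The matricization $X_{(j)}$ has the
mode-$j$ fibers as its columns, so that $X_{(1)}=X_1$.
\item[Spectra.] The spectrum of $A$ is $\Lambda(A)$, and sums of sets are Minkowski sums.
\end{description}

\subsection{Summary of paper}
Section~\ref{sec:formats} defines the two formats. Section~\ref{sec:disp} contains the lemma, the
two theorems, and two examples. The lemma and the theorems rely on no outside result beyond
elementary linear algebra.

\section{Two tensor decompositions}\label{sec:formats}
Only the definitions of the formats are needed.

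\subsection{Tensor-train decomposition}
A tensor $\Y$ is a train of rank at most $(s_0,\dots,s_d)$, where $s_0=s_d=1$, if
\[
\Y_{i_1,\dots,i_d}=T_1(i_1)T_2(i_2)\cdots T_d(i_d),\qquad T_j(i_j)\in\C^{s_{j-1}\times s_j}.
\]
The cores $T_j$ contain $\sum_js_{j-1}s_jn_j$ numbers. We write $\ttsto(\X)$ for the smallest such
count among trains $\tilde\X$ that satisfy~\eqref{eq:accuracy}.

\subsection{Orthogonal Tucker decomposition}
A tensor $\Y$ is in orthogonal Tucker format with multilinear rank at most $(t_1,\dots,t_d)$ if
\[
\Y=\mathcal{C}\times_1U_1\times_2\cdots\times_dU_d,\qquad
\mathcal{C}\in\C^{t_1\times\cdots\times t_d},
\]
where each $U_j\in\C^{n_j\times t_j}$ has orthonormal columns. This takes
$\sum_jn_jt_j+\prod_jt_j$ numbers, and $\mlsto(\X)$ is the smallest such count compatible
with~\eqref{eq:accuracy}. In both formats a rank may be $0$, in which case the tensor is zero.

\section{Tensors with displacement structure}\label{sec:disp}
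Suppose that \eqref{eq:sylvester} holds with normal matrices $A^{(j)}=Q_jD_jQ_j^*$, where $Q_j$ is
unitary and $D_j=\operatorname{diag}(\lambda^{(j)}_1,\dots,\lambda^{(j)}_{n_j})$. Multiply $\X$
and $\G$ by $Q_j^*$ in mode $j$, for every $j$, and keep the same names. The equation becomes
\begin{equation}\label{eq:diagonal}
\bigl(\lambda^{(1)}_{i_1}+\cdots+\lambda^{(d)}_{i_d}\bigr)\X_{i_1,\dots,i_d}=\G_{i_1,\dots,i_d}.
\end{equation}
A mode-$j$ product with a unitary matrix $Q$ multiplies each flattening on one side by a unitary
matrix, so it preserves norms and the ranks of flattenings. It also preserves both formats, since
it replaces $T_j(i)$ by $\sum_mQ_{im}T_j(m)$, or $U_j$ by $QU_j$. Hence we may
assume~\eqref{eq:diagonal} in all proofs.

\subsection{Zolotarev numbers}\label{sec:zolotarev}
For disjoint nonempty sets $E,F\subseteq\C$ and an integer $k\ge0$, the Zolotarev number is
\begin{equation}\label{eq:zolotarev}
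Z_k(E,F)=\inf_{p,q}\ \sup_{z\in E,\,y\in F}\left|\frac{p(z)\,q(y)}{q(z)\,p(y)}\right|,
\end{equation}
where $p$ and $q$ are polynomials of degree at most $k$, $q$ has no zero in $E$, and $p$ has no
zero in $F$. This is the usual infimum of $\sup_E|r|/\inf_F|r|$, written with $r=p/q$.

The following lemma says that one mode of \emph{any} approximation $\Y$ to $\X$ can be compressed
at a price measured by $Z_k$. The tensor $\Y$ does not have to satisfy a Sylvester equation.

\begin{lemma}\label{lem:mode}
Let $\X$ satisfy~\eqref{eq:diagonal}, and fix a mode $j$ and an integer $k\ge0$. Suppose that
$\Lambda(D_j)\subseteq E$ and $-\sum_{l\ne j}\Lambda(D_l)\subseteq F$, where $E$ and $F$ are
disjoint. Then there is an orthogonal projector $P$ of rank at most $k\rank(G_{(j)})$ such that,
for every $\Y\in\C^{n_1\times\cdots\times n_d}$,
\[
\|\X-\Y\times_jP\|_F^2\le\|\X-\Y\|_F^2+Z_k(E,F)^2\|\X\|_F^2.
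\]
\end{lemma}

\begin{proof}
Put $D=D_j$ and $\mu=\rank(G_{(j)})$. Let $P$ minimize $\|\X-\X\times_jP\|_F$ over the compact set
of orthogonal projectors of rank at most $k\mu$. For any vectors $x$ and $w$, the two terms in
$x-Pw=P(x-w)+(x-Px)$ are orthogonal. Summing over fibers gives
\[
\|\X-\Y\times_jP\|_F^2\le\|\X-\Y\|_F^2+\|\X-\X\times_jP\|_F^2,
\]
and it remains to bound the last term.

Take $p,q$ as in~\eqref{eq:zolotarev} with a finite supremum $\theta$. The space
\[
V=\operatorname{span}\bigl\{q(D)^{-1}D^mg:\ 0\le m<k,\ g\in\operatorname{range}(G_{(j)})\bigr\}
\]
has dimension at most $k\mu$. By~\eqref{eq:diagonal}, a mode-$j$ fiber $x$ of $\X$ and the
matching fiber $g$ of $\G$ satisfy $(D-yI)x=g$ for some $y\in F$. With $c=q(y)/p(y)$, the
polynomial $q-cp$ vanishes at $y$, so $q(z)-cp(z)=h(z)(z-y)$ with $\deg h<k$. Therefore,
\[
x-c\,q(D)^{-1}p(D)x=q(D)^{-1}h(D)g\in V.
\]
The entries of the diagonal matrix $c\,q(D)^{-1}p(D)$ have modulus at most $\theta$, so
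$\operatorname{dist}(x,V)\le\theta\|x\|_2$. Square this and sum over the fibers. Since $P$ does at
least as well as the projector onto $V$, we obtain $\|\X-\X\times_jP\|_F\le\theta\|\X\|_F$. Now
take the infimum over $p$ and $q$.
\end{proof}

\subsection{Compressibility in the tensor-train format}\label{sec:tt}
We use the separation condition of~\cite[sec.~4.2]{ST}.

\begin{definition}
Normal matrices $A^{(1)},\dots,A^{(d)}$ are \emph{Minkowski sum separated} by the sets $E_j,F_j$
if, for $1\le j\le d-1$,
\[
\sum_{l\le j}\Lambda(A^{(l)})\subseteq E_j,\qquad
-\sum_{l>j}\Lambda(A^{(l)})\subseteq F_j,\qquad E_j\cap F_j=\emptyset.
\]
\end{definition}

The next statement contains the main theorem of~\cite{ST}.\footnote{In the arXiv text
of~\cite{ST}, the summand in~\eqref{eq:ttstorage} is misprinted with the index $d$ in place of
$j$.}

\begin{theorem}\label{thm:tt}
Let $\X$ satisfy~\eqref{eq:sylvester} with normal matrices $A^{(1)},\dots,A^{(d)}$ that are
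Minkowski sum separated by $E_j,F_j$. Given integers $k_1,\dots,k_{d-1}\ge0$, put
$s_j=k_j\rank(G_j)$ for $1\le j\le d-1$ and $s_0=s_d=1$. Then there is a train $\tilde\X$ of rank
at most $(s_0,\dots,s_d)$ with
\begin{equation}\label{eq:tterror}
\|\X-\tilde\X\|_F^2\le\sum_{j=1}^{d-1}Z_{k_j}(E_j,F_j)^2\,\|\X\|_F^2.
\end{equation}
In particular, if $0<\epsilon<1$ and $Z_{k_j}(E_j,F_j)\le\epsilon/\sqrt d$ for all $j$, then
\begin{equation}\label{eq:ttstorage}
\ttsto(\X)\le\sum_{j=1}^ds_{j-1}s_jn_j.
\end{equation}
\end{theorem}

\begin{proof}
We assume~\eqref{eq:diagonal} and use induction on $d$. If $d=1$, then $\X$ is itself a train with
one core.

For $d\ge2$, read $(i_1,i_2)$ as a single index and attach to it the number
$\lambda^{(1)}_{i_1}+\lambda^{(2)}_{i_2}$. Then \eqref{eq:diagonal} is an equation of the same form
with $d-1$ modes. It is separated by $E_j,F_j$ for $2\le j\le d-1$, and the unfoldings of its
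right-hand side are $G_2,\dots,G_{d-1}$. By induction, there is a tensor
\[
\Y_{i_1,\dots,i_d}=H(i_1,i_2)\,T_3(i_3)\cdots T_d(i_d)
\quad\text{with}\quad
\|\X-\Y\|_F^2\le\sum_{j=2}^{d-1}Z_{k_j}(E_j,F_j)^2\,\|\X\|_F^2,
\]
where $H(i_1,i_2)\in\C^{1\times s_2}$ and $T_j(i_j)\in\C^{s_{j-1}\times s_j}$.

Return to $d$ modes, and let $P$ be given by Lemma~\ref{lem:mode} for mode $1$ with $E_1$, $F_1$,
and $k_1$. Then $\tilde\X=\Y\times_1P$ satisfies~\eqref{eq:tterror}. Since $\rank(P)\le s_1$, we
can write $P=UW$ with $U\in\C^{n_1\times s_1}$ and $W\in\C^{s_1\times n_1}$. Hence
\[
\tilde\X_{i_1,\dots,i_d}=\underbrace{U(i_1,:)}_{T_1(i_1)}\
\underbrace{\sum_{m=1}^{n_1}W(:,m)H(m,i_2)}_{T_2(i_2)}\ T_3(i_3)\cdots T_d(i_d)
\]
is a train of rank at most $(s_0,\dots,s_d)$. Counting the entries of its cores
gives~\eqref{eq:ttstorage}.
\end{proof}

The explicit bounds of~\cite{ST} now follow by inserting estimates for $Z_k$.

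\subsubsection*{Intervals}
Suppose that every $\Lambda(A^{(j)})$ lies in $[a,b]$, where $0<a<b$, and take $E_j=[ja,jb]$ and
$F_j=[-(d-j)b,-(d-j)a]$. For disjoint real intervals, it is shown in~\cite[Cor.~3.2 and the proof
of Cor.~4.2]{BT} that
\[
Z_k([a_1,b_1],[a_2,b_2])\le4\exp\left(-\frac{\pi^2k}{\log(16\gamma)}\right),\qquad
\gamma=\frac{|a_2-a_1|\,|b_2-b_1|}{|a_2-b_1|\,|b_2-a_1|}.
\]
Thus \eqref{eq:ttstorage} holds with
\begin{equation}\label{eq:intervals}
k_j=\left\lceil\frac{\log(16\gamma_j)\log(4\sqrt d/\epsilon)}{\pi^2}\right\rceil,\qquad
\gamma_j=\frac{(ja+(d-j)b)(jb+(d-j)a)}{d^2ab}.
\end{equation}

\subsubsection*{Disks}
Suppose that every $\Lambda(A^{(j)})$ lies in the disk $|z-z_0|\le\eta$, where $0<\eta<z_0$. Take
$E_j=\{|z-jz_0|\le j\eta\}$ and $F_j=\{|z+(d-j)z_0|\le(d-j)\eta\}$. By the classical formula for the
inversive distance of two circles, a M\"obius map sends these disks to $|w|\le1$ and
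$|w|\ge\rho_j$, where $\rho_j>1$ is determined below. The $k$th power of this map shows that
$Z_k(E_j,F_j)\le\rho_j^{-k}$. Thus \eqref{eq:ttstorage} holds with
\begin{equation}\label{eq:disks}
k_j=\left\lceil\frac{\log(\sqrt d/\epsilon)}{\log\rho_j}\right\rceil,\qquad
\rho_j+\frac1{\rho_j}=\frac{d^2z_0^2-(j^2+(d-j)^2)\eta^2}{j(d-j)\eta^2}.
\end{equation}

\subsection{Compressibility in the Tucker format}\label{sec:tucker}
The separation condition of~\cite[sec.~4.3]{ST} is exactly the hypothesis of
Lemma~\ref{lem:mode}, imposed on every mode.

\begin{definition}
Normal matrices $A^{(1)},\dots,A^{(d)}$, where $d\ge2$, are \emph{Minkowski singly separated} by
the sets $E_j,F_j$ if, for $1\le j\le d$,
\[
\Lambda(A^{(j)})\subseteq E_j,\qquad
-\sum_{l\ne j}\Lambda(A^{(l)})\subseteq F_j,\qquad E_j\cap F_j=\emptyset.
\]
\end{definition}

\begin{theorem}\label{thm:tucker}
Let $\X$ satisfy~\eqref{eq:sylvester} with normal matrices $A^{(1)},\dots,A^{(d)}$ that are
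Minkowski singly separated by $E_j,F_j$, and put $\mu_j=\rank(G_{(j)})$. If $0<\epsilon<1$ and
$Z_{k_j}(E_j,F_j)\le\epsilon/\sqrt d$ for $1\le j\le d$, then
\[
\mlsto(\X)\le\sum_{j=1}^dn_jk_j\mu_j+\prod_{j=1}^dk_j\mu_j.
\]
\end{theorem}

\begin{proof}
Assume~\eqref{eq:diagonal}, and let $P_j$ be given by Lemma~\ref{lem:mode} for mode $j$ with
$E_j$, $F_j$, and $k_j$. Start from $\Y=\X$ and apply $P_1,\dots,P_d$ in turn. Each step adds at
most $\epsilon^2\|\X\|_F^2/d$ to the squared error, so
$\tilde\X=\X\times_1P_1\times_2\cdots\times_dP_d$ satisfies~\eqref{eq:accuracy}. Write
$P_j=U_jU_j^*$, where $U_j$ has at most $k_j\mu_j$ orthonormal columns. Then $\tilde\X$ is in
Tucker format with factors $U_j$ and core $\X\times_1U_1^*\times_2\cdots\times_dU_d^*$.
\end{proof}

If the spectra lie in a common interval or disk as in section~\ref{sec:tt}, then the sets $E_1$
and $F_1$ chosen there serve for every mode. One may then take all the $k_j$ in
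Theorem~\ref{thm:tucker} equal to the number $k_1$ in~\eqref{eq:intervals} or~\eqref{eq:disks}.

\subsection{Worked examples}
We finish with two examples from~\cite{ST}. In both, $d=3$, $n\ge2$, and every entry of $\G$ is
$1$, so that $\rank(G_1)=\rank(G_2)=1$. Since $\gamma_1=\gamma_2$ in~\eqref{eq:intervals},
Theorem~\ref{thm:tt} gives
\begin{equation}\label{eq:3d}
\ttsto(\X)\le n(s^2+2s),\qquad
s=\left\lceil\pi^{-2}\log(16\gamma_1)\log(4\sqrt3/\epsilon)\right\rceil.
\end{equation}

\subsubsection{The 3D Hilbert tensor}
The tensor $\X_{i_1,i_2,i_3}=1/(i_1+i_2+i_3-2)$, where $1\le i_1,i_2,i_3\le n$,
satisfies~\eqref{eq:diagonal} with $\lambda^{(j)}_i=i-2/3\in[1/3,\,n-2/3]$. Hence \eqref{eq:3d}
holds with $\gamma_1=n(2n-1)/(3n-2)$.

\subsubsection{A discretized Poisson equation}
Discretize $-\nabla^2u=1$ on $[-1,1]^3$, with zero Dirichlet conditions, by second-order finite
differences with mesh width $2/n$. The values at the interior nodes satisfy~\eqref{eq:sylvester},
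where each $A^{(j)}$ is the symmetric matrix $\frac{n^2}{4}\operatorname{tridiag}(-1,2,-1)$ of
order $n-1$. Its eigenvalues $n^2\sin^2(\pi l/(2n))$, $1\le l\le n-1$, lie in $[1,n^2]$. Hence
\eqref{eq:3d} holds with $\gamma_1=(n^2+2)(2n^2+1)/(9n^2)$.

In both examples, $\ttsto(\X)=\mathcal{O}(n(\log n)^2(\log(1/\epsilon))^2)$ uniformly for $n\ge2$
and $0<\epsilon\le1/2$.

\end{document}
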